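\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\TT}{\mathbb T}
\newcommand{\cG}{\mathcal G}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}

\title{On the Limits of Local Search for Over-complete Tensor Decomposition}
\author{Claude}
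\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient ascent and the power method are standard heuristics for decomposing a tensor $\sum_{i=1}^n a_i^{\otimes k}$ with Gaussian components in $\R^d$. For $k=4$ and $d\ll n\ll d^2$, Ge and Ma proved that local search succeeds from any point slightly better than a random guess. They conjectured that a few gradient steps reach such a point.

We prove that there is a barrier as soon as the rank exceeds the dimension by a polylogarithmic factor. For every order $k$, an algorithm that finds a vector correlated with even one component must make $\widetilde\Omega(n)$ linear measurements of the tensor. The measurements may be exact and fully adaptive, and the computation between them is unrestricted. Hence every first-order method needs $\widetilde\Omega(n/d)$ gradients. This is long enough for local search to stall. When $n\ge d^{1+\varepsilon}$, it reaches a spurious approximate local maximum, to inverse-polynomial accuracy, from all but an $\exp(-d^{\Omega(1)})$ fraction of starting points. The measurement bound is optimal up to logarithmic factors for $k\ge5$ and ranks from $d$ to nearly $d^{\lfloor (k-1)/2\rfloor}$.

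The proof shows that the components hide one another, although the model has no noise. Its main tool is an approximate log-convexity inequality for the joint density of nearly $n$ polynomial statistics of $n$ Gaussian samples.
\end{abstract}

\section{Introduction}

A common explanation for the success of local search in machine learning is that the objective has no bad local optima in the region that the algorithm explores. Over-complete tensor decomposition is a basic test of this explanation. We are given
\[
T=\sum_{i=1}^n a_i^{\otimes k},\qquad a_1,\dots,a_n\sim\mathcal N(0,\Id_d)\text{ independent},
\]
where $k\ge3$ is fixed and $n\gg d$, and we wish to recover the components $a_i$. For $k=3,4$, sum-of-squares and spectral algorithms do so in polynomial time up to rank nearly $d^{k/2}$ \cite{MSS16,HSS19}. Higher ranks are studied in \cite{Wei23,JMX26}. A much simpler approach is to run gradient ascent or the power method on
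\begin{equation}\label{eq:obj}
\max\ f(x)=\inner{T,x^{\otimes k}}=\sum_{i=1}^n\inner{a_i,x}^k\qquad\text{s.t. }\norm x=1 .
\end{equation}
A random point has expected value $\mu n$, where $\mu$ is the $k$-th moment of a standard Gaussian.

Ge and Ma \cite{GM17} analyzed this landscape for $k=4$ and $d^{1+\varepsilon}<n<d^{2-\varepsilon}$. They showed that for a large constant $\gamma$, every local maximum with $f\ge 3n+\gamma\sqrt{nd}$ is close to some $\pm a_i/\norm{a_i}$. They asked whether local search from a random start enters this superlevel set quickly, and conjectured that a constant number of gradient steps with optimal step sizes is enough. Wu and Zhou \cite{WZ23} showed that the power method starts slowly. On the basis of experiments, they too expected it to succeed for all $n\ll d^2$.

\paragraph{Main results.}
We prove a lower bound for all algorithms that access $T$ through linear measurements. A \emph{measurement} is the exact real number $\inner{T,Q}$, for a tensor $Q$ that may depend on all earlier answers. The constants $c,C>0$ below depend only on $k$.

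\begin{theorem}\label{thm:intro}
Let $n\ge2$, $m\ge1$, $L\ge C\log n$ and $mL^{k-1}\le cn$. If a randomized algorithm makes $m$ adaptive measurements of $T$ and outputs a unit vector $x$, then
\[
\Pr\Big[\max_{i\in[n]}\inner{a_i,x}^2>2L\Big]\le e^{-L/4}.
\]
\end{theorem}

Thus after $cn/\log^{k-1}n$ measurements, $\max_i\inner{a_i,x}^2$ is still $O(\log n)$, as it is for a random guess. Recovering a component requires it to be about $d$.

Call a value, a gradient or a Hessian--vector product of $f$ an \emph{evaluation}. An evaluation consists of at most $d$ measurements, so $\widetilde\Omega(n/d)$ evaluations are necessary. This covers momentum, exact line search, Krylov methods and injected noise. The bound is also large enough to show where local search ends up. For scale, the gradient at a random point has norm $\Theta(\sqrt{nd})$, and for even $k$ the first step of the power method has length $\Theta(\sqrt{d/n})$.

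\begin{corollary}\label{cor:intro}
Fix $\varepsilon\in(0,1/2)$. Let $d^{1+\varepsilon}\le n\le d^k$ and $q=\lfloor (n/d)^{1-\varepsilon}\rfloor$. For a starting point independent of $T$, each of the following holds with probability $1-\exp(-d^{\Omega(1)})$.
\begin{enumerate}
\item[(a)] For any given algorithm with at most $q$ evaluations and at most $n$ iterates, every iterate satisfies
\begin{equation}\label{eq:bad}
\max_i\inner{a_i,x}^2\le d^{\varepsilon}\qquad\text{and}\qquad f(x)\le \mu n+C\sqrt{nd}.
\end{equation}
\item[(b)] Gradient ascent with negative curvature steps (Section~\ref{sec:local}), run with tolerance $q^{-1/2}$, stops at a point that satisfies \eqref{eq:bad} and
\[
\norm{\grad f(x)}\le q^{-1/2}\sqrt{nd},\qquad \Hess f(x)\preceq q^{-1/4}\sqrt{nd}\cdot\Id .
\]
\item[(c)] For even $k$, one of the first $q$ steps of the power method has length at most $C(d/n)^{3/4-\varepsilon/2}$. If the method is stopped at the first step below this or any larger tolerance, its output satisfies \eqref{eq:bad}.
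\end{enumerate}
\end{corollary}

Part (a) disproves the conjecture of Ge and Ma for every $\gamma$ above an absolute constant, throughout their range of ranks. By a union bound, the methods in (b) and (c) need $\exp(d^{\Omega(1)})$ random restarts to find a single component. Theorem~\ref{thm:local} gives versions of these statements down to $n=d\log^{O(1)}d$. So these methods break down at nearly linear rank, however large the order $k$ is.

The measurement bound is optimal up to logarithmic factors.

\begin{theorem}\label{thm:upper}
Let $\ell=\lfloor (k-1)/2\rfloor$, and let $n\to\infty$ with $n\le d^\ell/\log^Cd$. There is a polynomial-time algorithm that makes $n\log^Cn+d$ adaptive measurements and, with probability $1-o(1)$, outputs a vector within $o(1)$ of some $\pm a_i/\norm{a_i}$.
\end{theorem}

For $k\ge5$ and $d\le n\le d^\ell/\log^Cd$, finding one component therefore takes $\widetilde\Theta(n)$ measurements.

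The closest earlier result is that of Wu and Zhou \cite{WZ23}. For $k=4$ and $d^{3/2}\ll n\ll d^2$, they prove that the power method fails for $\widetilde\Omega(n^{2/3}/d)$ steps, and they note extensions to other even orders and to gradient ascent. Their proof shows that the iterate has barely moved by that time. Our bound of $\widetilde\Omega(n/d)$ steps holds for all algorithms, covers the ranks below $d^{3/2}$, and lasts until the iterate has nearly stopped moving. On the positive side, the power method for $k=3$ works from a random start when $n=o(d)$ \cite{SV17}, and from an SVD-based start when $n=O(d)$ \cite{AGJ15}.

Adaptive query lower bounds are known for a spike in Gaussian noise, both for matrices \cite{SER18,KW23} and for tensors \cite{KW23,Opt27}. They use the fact that orthogonal measurements see independent noise. Braverman et al.\ \cite{BHSW20} treat noiseless Wishart matrices, using the explicit conditional law after a matrix--vector product. Neither tool is available for general measurements of $T$.

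Our results have two limits. The points in Corollary~\ref{cor:intro}(b) are approximate local maxima, and we do not follow the exact iteration beyond $\widetilde O(n/d)$ steps. In particular, we do not rule out that the power method, run with no stopping rule, succeeds after a much longer time. A bound for all first-order methods cannot rule this out, because $O(d^{k-1})$ gradients determine $T$.

\paragraph{Our techniques.}
Each measurement is a sum $\sum_jP(a_j)$ for a polynomial $P$. We would like to say that the other $n-1$ terms act as noise that hides $a_i$. Added noise plays this role in adaptive data analysis \cite{DFH15}, and the idea of using the data themselves as noise appears in work on noiseless privacy \cite{BBG11}. A central limit theorem is not enough here. There are nearly $n$ queries, and the algorithm can select them using arbitrarily fine digits of earlier answers.

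We instead prove a pointwise inequality for the density $\rho$ of the answers. Apart from an exceptional set of components, it reads
\begin{equation}\label{eq:informal}
\rho(z)^2\le e^{C\norm\Delta^2/n}\,\rho(z+\Delta)\,\rho(z-\Delta).
\end{equation}
The density of $\mathcal N(0,n\,\Id)$ satisfies this with equality and $C=1$. Take $\Delta$ to be the contribution of $a_i$ to the answers. Then \eqref{eq:informal} bounds the real experiment by the geometric mean of two others, in which $a_i$ has weight $0$ and weight $2$. In the first, the output is independent of $a_i$. About the second we only need to know that its total probability is at most one.

To prove \eqref{eq:informal}, we move all the other components slightly so that the answers shift by exactly $\Delta$, and then by exactly $-\Delta$. The first-order changes in volume cancel. We construct the motion so that the second-order change is small.

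\paragraph{Organization.}
Section~\ref{sec:prelim} collects preliminaries. Section~\ref{sec:overview} derives Theorem~\ref{thm:intro} from two propositions, which are proved in Section~\ref{sec:flow} and Appendix~\ref{app:regular}. Section~\ref{sec:local} analyzes local search, and Appendix~\ref{app:upper} proves Theorem~\ref{thm:upper}.

\section{Notations and Preliminaries}\label{sec:prelim}

We write $\norm\cdot$ for the Euclidean or spectral norm, $\norm\cdot_F$ for the Frobenius norm, and $\nu$ for the standard Gaussian measure on $\R^d$. Constants depend only on $k$, and unnumbered constants may change from line to line. The hypotheses of Theorem~\ref{thm:intro} force $n\ge1/c$, so we may assume that $n$ is large.

The gradient and Hessian of $f$ on the sphere are $\grad f$ and $\Hess f$. For orthonormal $x,u$, the first two derivatives of $f(x\cos s+u\sin s)$ at $s=0$ are $\inner{\grad f(x),u}$ and $\inner{u,\Hess f(x)u}$.

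\subsection{Polynomials of Gaussian variables}

A polynomial $P$ of degree at most $k$ in Gaussian variables satisfies the hypercontractive inequality $\norm P_{L^r}\le(r-1)^{k/2}\norm P_{L^2}$ for $r\ge2$ \cite{OD14}. Put
\[
\tau=eL^{k/2},\qquad p=9^{-k}/8 .
\]
Markov's inequality with $r=L$ and the Paley--Zygmund inequality with $r=4$ give
\begin{equation}\label{eq:hyper}
\Pr\big[|P|>\tau\norm P_{L^2}\big]\le e^{-L},\qquad \Pr\big[|P|\ge\tfrac12\norm P_{L^2}\big]\ge4p .
\end{equation}

\subsection{Coarea formula for adaptive queries}

Give the torus $\TT^N=(\R/2\pi\mathbb Z)^N$ the uniform probability measure. For a smooth map $F:\TT^N\to\R^t$ with $t\le N$, let $\Jac F=\det(DF\,DF^\top)^{1/2}$. For a Borel set $W$ define
\[
\rho_F(z;W)=(2\pi)^{-N}\int_{W\cap\{F=z,\ \Jac F>0\}}\frac{d\mathcal H^{N-t}}{\Jac F},\qquad \rho_F(z)=\rho_F(z;\TT^N),
\]
where $\mathcal H^{N-t}$ is Hausdorff measure. The coarea formula \cite{Fed69} says that
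\begin{equation}\label{eq:coarea}
\int_{\R^t}\rho_F(z;W)\,dz=\Pr\big[W\cap\{\Jac F>0\}\big].
\end{equation}
This version of the density is defined at every $z$. We need that, because $F$ will depend on $z$.

An \emph{adaptive family} consists of maps $F^y:\TT^N\to\R^t$, indexed by $y\in\R^t$, whose $s$-th coordinate $F^y_s$ is a trigonometric polynomial of bounded degree with coefficients that are Borel functions of $y_1,\dots,y_{s-1}$. Its \emph{transcript} $Y=Y(\phi)$ is defined recursively by $Y_s=F^Y_s(\phi)$.

\begin{lemma}\label{lem:adaptive}
For an adaptive family and jointly Borel sets $W^y\subset\TT^N$,
\[
\int_{\R^t}\rho_{F^y}(y;W^y)\,dy=\Pr\big[\phi\in W^Y,\ \Jac F^Y(\phi)>0\big].
\]
Here $\Jac F^Y$ means $\Jac F^y$ evaluated at $y=Y$.
\end{lemma}

\begin{proof}
For $t=1$ this is the coarea formula. For $t>1$, fix $y'=(y_1,\dots,y_{t-1})$. This fixes $F^y=(\bar F,F_t)$. On the manifold $M=\{\bar F=y',\ \Jac\bar F>0\}$ we have $\Jac F^y=\Jac\bar F\cdot\norm{\nabla_MF_t}$. The coarea formula for $F_t$ on $M$ gives
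\[
\int_\R\rho_{F^y}(y;W^y)\,dy_t=\rho_{\bar F}\Big(y';\big\{\phi:\phi\in W^{(y',F_t(\phi))},\ \Jac F^y(\phi)>0\big\}\Big).
\]
Integrate over $y'$ and use induction.
\end{proof}

\begin{lemma}\label{lem:transport}
Let $\Phi$ be a diffeomorphism between open subsets of $\TT^N$ with $F\circ\Phi=F+\Delta$. For every $z$ and every Borel set $W$ in its domain,
\[
\rho_F(z+\Delta;\Phi(W))=\int_W|\det D\Phi|\;\rho_F(z;d\phi).
\]
\end{lemma}

\begin{proof}
We have $DF(\Phi(\phi))D\Phi(\phi)=DF(\phi)$. At points with $\Jac F>0$, the map $D\Phi$ is therefore block triangular with respect to the tangent and normal spaces of the two level sets. Its normal block has absolute determinant $\Jac F(\phi)/\Jac F(\Phi(\phi))$. The claim is now the change of variables formula between the level sets.
\end{proof}

\section{Proof Overview}\label{sec:overview}

We prove a stronger statement. A \emph{query} is a polynomial $P$ on $\R^d$ of degree at most $k$, and its answer is $\sum_jP(a_j)$. An algorithm is given by Borel rules defined on all real sequences of answers, and it may use independent randomness.

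\begin{theorem}[main]\label{thm:main}
There are constants $c_0,C_0$ such that the following holds for all $d\ge1$, $n\ge2$, $m\ge1$ and $L\ge C_0\log n$ with $mL^{k-1}\le c_0n$. Suppose an algorithm makes $m$ adaptive queries and always outputs a set $E\subset\R^d$ with $\nu(E)\le e^{-L}$. Then
\[
\Pr[\,a_i\in E\text{ for some }i\,]\le e^{-L/4}.
\]
\end{theorem}

Theorem~\ref{thm:intro} follows by taking $P(a)=\inner{a^{\otimes k},Q}$ and $E=\{a:\inner{a,x}^2>2L\}$.

\paragraph{Normalizing the queries.}
By conditioning on its randomness, we may assume that the algorithm is deterministic. Call $\Psi=(\psi_1,\dots,\psi_t)$ an \emph{orthonormal system} if the $\psi_s$ have degree at most $k$, have mean zero, and are orthonormal in $L^2(\nu)$. By Gram--Schmidt we may assume that the queries form such a system. Indeed, a query in the span of the constants and the earlier queries has a known answer, and we replace it by a new direction. If no direction is left, we decrease $m$.

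\paragraph{Placing the components on circles.}
Write
\[
a_j=b_j\cos\phi_j+b_j'\sin\phi_j ,
\]
where $b_j,b_j'\sim\nu$ and the uniform angles $\phi_j$ are all independent. Let $b$ denote the collection of all $b_j,b_j'$. We will hold $b$ fixed and move the angles. For an orthonormal system $\Psi$ of size $t$, put
\[
g_j(s)=\Psi(b_j\cos s+b_j'\sin s)=\Gamma_j\chi(s).
\]
Here $\chi(s)=(1,\sqrt2\cos s,\sqrt2\sin s,\dots,\sqrt2\cos ks,\sqrt2\sin ks)$, and $\Gamma_j\in\R^{t\times(2k+1)}$ depends on $\Psi,b_j,b_j'$. The vector of answers is $\sum_jg_j(\phi_j)$. To steer this sum, we need the velocities $g_j'(\phi_j)$ to be spread over all directions.

\begin{definition}
Let $K$ be a constant, fixed in Appendix~\ref{app:regular}. A set $I\subset[n]$ is \emph{balanced} if $|I|\ge(1-p)n$ and $\sum_{j\in I}\Gamma_j\Gamma_j^\top\preceq Kn\,\Id$. The pair $(b,\phi)$ is \emph{regular} for $\Psi$ if a balanced set exists and, for every unit $w\in\R^t$,
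\[
\#\{j:|\inner{w,g_j'(\phi_j)}|\ge1/8\}\ge2pn .
\]
It is \emph{strongly regular} if this holds with $1/4$ and $3pn$ in place of $1/8$ and $2pn$.
\end{definition}

Let $\kappa=p/32$, and for $J\subset[n]$ let
\[
\Lambda_J(\phi)=\min_{\norm w=1}\frac1n\sum_{j\in J}|\inner{w,g_j'(\phi_j)}| .
\]

\begin{claim}\label{claim:regular}
(i) If $(b,\phi)$ is regular and $J$ is a balanced set with at most one index removed, then $\Lambda_J(\phi)\ge2\kappa$. (ii) If $(b,\phi')$ is strongly regular and $\norm{\phi-\phi'}_\infty\le c/\sqrt n$, then $(b,\phi)$ is regular.
\end{claim}

\begin{proof}
In (i), at least $2pn-pn-1\ge pn/2$ terms of the sum are at least $1/8$. In (ii), each $j$ in a balanced set has $\norm{\Gamma_j}\le\sqrt{Kn}$, so $\inner{w,g_j'}$ changes by at most $1/8$. At most $pn$ indices lie outside that set.
\end{proof}

\paragraph{Two propositions.}
Both concern a fixed orthonormal system of size $t$. The second is deterministic, and is the precise form of \eqref{eq:informal}.

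\begin{proposition}\label{prop:regular}
If $t\log n\le cn$, then $(b,\phi)$ is strongly regular with probability at least $1-e^{-cn}$.
\end{proposition}

\begin{proposition}\label{prop:mid}
Fix $b$ and sets $J\subset A\subset[n]$ with $\sum_{j\in J}\Gamma_j\Gamma_j^\top\preceq Kn\,\Id$. Let $F(\phi)=\sum_{j\in A}g_j(\phi_j)$ on $\TT^A$, and let $\norm\Delta\le cn$. Let $W\subset\{\Lambda_J\ge2\kappa\}$ be a Borel set, and let $W_+$ be a Borel set containing all points within $\ell_\infty$ distance $C\norm\Delta/n$ of $W$. Then for every $z$,
\[
\rho_F(z;W)^2\le e^{C\norm\Delta^2/n}\,\rho_F(z+\Delta;W_+)\,\rho_F(z-\Delta;W_+).
\]
\end{proposition}

\paragraph{Handling adaptivity.}
For $y\in\R^t$, let $\Psi^y$ be the first $t$ queries made when the answers are $y$. For $t<m$, let $\psi^y_{t+1}$ be the next query, and put
\[
\Psi^y_+=(\Psi^y,\psi^y_{t+1}),\qquad E^y=\{a:|\psi^y_{t+1}(a)|>\tau\}.
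\]
For $t=m$, let $E^y$ be the output. In both cases $\nu(E^y)\le e^{-L}$, by \eqref{eq:hyper} or by assumption.

Let $Y$ denote the first $t$ actual answers. Let $\cG_t$ be the event that $(b,\phi)$ is regular for $\Psi^Y$ and $\norm{\Psi^Y(a_j)}_\infty\le\tau$ for all $j$. Let $\cG_0$ be the sure event. The next two lemmas show that each condition survives one more query. We use the following consequences of the hypotheses:
\begin{equation}\label{eq:params}
L\le c_0n,\qquad m\log n\le c_0n,\qquad \tau\le n,\qquad m\tau^2\le e^2c_0nL .
\end{equation}

\begin{lemma}\label{lem:hide}
For $0\le t\le m$ and $i\in[n]$, we have $\Pr[\cG_t\text{ and }a_i\in E^Y]\le e^{-L/3}$.
\end{lemma}

\begin{proof}
The case $t=0$ is immediate. Otherwise fix $b$ and $\phi_i$, which fixes $a_i$. On the torus of the remaining angles define
\[
F^y=\sum_{j\ne i}\Psi^y(a_j),\qquad \Delta^y=\Psi^y(a_i),\qquad \pi_\lambda(y)=\rho_{F^y}(y-\lambda\Delta^y).
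\]
For each $\lambda$, the maps $F^y+\lambda\Delta^y$ form an adaptive family. It describes the run in which $a_i$ has weight $\lambda$. Lemma~\ref{lem:adaptive} gives $\int\pi_\lambda(y)\,dy\le1$.

Let $W^y$ be the set of remaining angles for which $(b,\phi)$ is regular for $\Psi^y$. If it is nonempty, choose a balanced set $I$ and put $J=I\setminus\{i\}$. By Claim~\ref{claim:regular}(i), on $W^y$ we have $\Lambda_J\ge2\kappa$, and in particular $\Jac F^y>0$. Lemma~\ref{lem:adaptive} with $\lambda=1$ now gives
\[
\Pr[\cG_t,\ a_i\in E^Y]\le\E\int\mathbf 1\big(a_i\in E^y,\ \norm{\Delta^y}^2\le m\tau^2\big)\,\rho_{F^y}(y-\Delta^y;W^y)\,dy ,
\]
where the expectation is over $b$ and $\phi_i$. By \eqref{eq:params}, the indicator forces $\norm{\Delta^y}\le ec_0n$. So for small $c_0$ we can apply Proposition~\ref{prop:mid} with $z=y-\Delta^y$, and obtain
\[
\rho_{F^y}(y-\Delta^y;W^y)\le e^{L/6}\sqrt{\pi_0(y)\pi_2(y)} .
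\]
By Cauchy--Schwarz, the probability is at most
\[
e^{L/6}\Big(\E\int\mathbf 1(a_i\in E^y)\,\pi_0(y)\,dy\Big)^{1/2}\Big(\E\int\pi_2(y)\,dy\Big)^{1/2}.
\]
For fixed $y$, the quantity $\pi_0(y)$ depends only on $(b_j,b_j')_{j\ne i}$, so it is independent of $a_i$. The first expectation is therefore at most $e^{-L}$. The second is at most $1$.
\end{proof}

\begin{lemma}\label{lem:persist}
For $0\le t<m$, we have $\Pr[\cG_t\text{ and }(b,\phi)\text{ is not regular for }\Psi^Y_+]\le e^{-cn}$.
\end{lemma}

\begin{proof}
For $t=0$ this follows from Proposition~\ref{prop:regular}. Otherwise fix $b$ and let $F^y=\sum_{j\in[n]}\Psi^y(a_j)$. Let $W^y$ be the set of $\phi$ that are regular for $\Psi^y$ but not for $\Psi^y_+$. Let $W^y_+$ be the set of $\phi$ that are not strongly regular for $\Psi^y_+$. By Claim~\ref{claim:regular}(ii), $W^y_+$ contains every point within $\ell_\infty$ distance $C/n$ of $W^y$. Hence for $\norm\Delta\le1$, Claim~\ref{claim:regular}(i) and Proposition~\ref{prop:mid} give
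\[
\rho_{F^y}(y;W^y)\le C\big(\rho_{F^y}(y+\Delta;W^y_+)+\rho_{F^y}(y-\Delta;W^y_+)\big).
\]
Average over $\Delta\in[-1/n,1/n]^t$, keeping $y$ and hence $F^y$ fixed. By \eqref{eq:coarea},
\[
\rho_{F^y}(y;W^y)\le Cn^t\Pr\nolimits_\phi[W^y_+].
\]
The system $\Psi^y_+$ does not depend on $b$. By Proposition~\ref{prop:regular}, the expectation of the right side over $b$ is at most $Cn^te^{-cn}$. On $\cG_t$ we have $Y\in[-n\tau,n\tau]^t$. So Lemma~\ref{lem:adaptive} bounds the probability in question by $C(2n^2\tau)^te^{-cn}$. By \eqref{eq:params}, this is at most $e^{-cn/2}$ when $c_0$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\cG_t$ holds and $\cG_{t+1}$ fails, then one of the events in Lemmas~\ref{lem:hide} and~\ref{lem:persist} occurs. If $\cG_m$ holds and the output contains $a_i$, then the event in Lemma~\ref{lem:hide} occurs with $t=m$. The total probability is at most $(m+1)ne^{-L/3}+me^{-cn}$. This is at most $e^{-L/4}$, because $C_0\log n\le L\le c_0n$.
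\end{proof}

\section{Bounding the Density of the Answers}\label{sec:flow}

In this section we prove Proposition~\ref{prop:mid}. As in Malliavin calculus, we lift a translation of the answers to a vector field on the underlying space. The usual lift is the least-squares one, which may move a few angles much faster than the rest. We use a nonlinear lift whose coordinates are all bounded.

All sums are over $j\in J$, and $g_j,\chi$ and their derivatives are evaluated at $\phi_j$. The first three derivatives of $\chi$ are bounded by a constant. The hypothesis on $J$ and Cauchy--Schwarz give
\begin{equation}\label{eq:frame}
\sum\norm{\Gamma_j^\top w}^2\le Kn\norm w^2,\qquad \sum\norm{\Gamma_j^\top w}\le\sqrt K\,n\norm w,\qquad \norm{\Gamma_j}^2\le Kn .
\end{equation}
In particular, $\Lambda_J$ is $C$-Lipschitz for the $\ell_\infty$ distance.

\begin{lemma}\label{lem:field}
Let $\bar\Delta\in\R^t$ have norm $\kappa n/2$. On the open set $\{\Lambda_J>\kappa\}$ there is a smooth vector field $\xi$ with
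\[
DF\,\xi=\bar\Delta,\qquad \norm\xi_\infty\le1,\qquad |\inner{\xi,\nabla\dv\xi}|\le Cn .
\]
\end{lemma}

\begin{proof}
\emph{Construction.} For each $\phi$, let $\theta=\theta(\phi)\in\R^t$ minimize the strictly convex function
\[
H(\theta)=\sum\log\cosh\inner{\theta,g_j'}-\inner{\theta,\bar\Delta}.
\]
Since $\log\cosh u\ge|u|-1$, we have $H(\theta)\ge\kappa n\norm\theta/2-n$. As $H(0)=0$, the minimizer exists and satisfies $\norm\theta\le2/\kappa$. Put
\[
\sigma=\tanh,\qquad u_j=\inner{\theta,g_j'},\qquad v_j=\inner{\theta,g_j''}.
\]
Define $\xi_j=\sigma(u_j)$ for $j\in J$, and $\xi_j=0$ otherwise. The optimality condition is
\begin{equation}\label{eq:opt}
\sum\sigma(u_j)\,g_j'=\bar\Delta ,
\end{equation}
which says that $DF\,\xi=\bar\Delta$.

\emph{The Hessian of $H$.} Let $G=\sum\sigma'(u_j)\,g_j'g_j'^\top$. For a unit vector $w$ and any $R>0$, \eqref{eq:frame} gives
\[
\sum_{|u_j|>R}|\inner{w,g_j'}|\le\frac1R\sum|\inner{w,g_j'}|\,|u_j|\le\frac{Cn}R .
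\]
Choose the constant $R$ so that this is at most $\kappa n/2$. Then the indices with $|u_j|\le R$ contribute at least $\kappa n/2$ to $\sum|\inner{w,g_j'}|$. By Cauchy--Schwarz, $w^\top Gw\ge\sigma'(R)\kappa^2n/4$. Thus
\begin{equation}\label{eq:Ginv}
\norm{G^{-1}}\le C/n ,
\end{equation}
and $\theta$ is smooth by the implicit function theorem.

\emph{The divergence.} Differentiating \eqref{eq:opt} in $\phi_j$ gives
\[
\partial_j\theta=-G^{-1}h_j,\qquad h_j=\sigma(u_j)g_j''+\sigma'(u_j)v_jg_j' .
\]
Since $\partial_j\xi_j=\sigma'(u_j)(v_j+\inner{g_j',\partial_j\theta})$, we get
\[
\dv\xi=\sum\sigma'(u_j)v_j-\tr(G^{-1}B),\qquad B=\sum\sigma'(u_j)\,h_jg_j'^\top .
\]
Let a dot denote differentiation along $\xi$. Then
\begin{equation}\label{eq:three}
\inner{\xi,\nabla\dv\xi}=\sum\big(\sigma''(u_j)\dot u_jv_j+\sigma'(u_j)\dot v_j\big)-\tr(G^{-1}\dot B)+\tr(G^{-1}\dot GG^{-1}B).
\end{equation}

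\emph{Bounding the three terms.} For a unit vector $w$, \eqref{eq:frame} gives
\[
\sum|\inner{w,h_j}|\le C\sum\norm{\Gamma_j^\top w}\big(1+\norm{\Gamma_j^\top\theta}\big)\le Cn .
\]
Hence $\dot\theta=-G^{-1}\sum\xi_jh_j$ has norm at most $C$. Put $r_j=1+\norm{\Gamma_j^\top\theta}+\norm{\Gamma_j^\top\dot\theta}$. We have $\dot u_j=\inner{\dot\theta,g_j'}+\xi_jv_j$ and $\dot v_j=\inner{\dot\theta,g_j''}+\xi_j\inner{\theta,g_j'''}$, so
\[
|v_j|+|\dot u_j|+|\dot v_j|\le Cr_j,\qquad \sum r_j^2\le Cn .
\]
This bounds the first term of \eqref{eq:three} by $Cn$ in absolute value.

For the other two terms, write $G=\sum\Gamma_jG_j\Gamma_j^\top$ and $B=\sum\Gamma_jB_j\Gamma_j^\top$, where
\[
G_j=\sigma'(u_j)\,\chi'\chi'^\top,\qquad B_j=\sigma'(u_j)\big(\sigma(u_j)\chi''+\sigma'(u_j)v_j\chi'\big)\chi'^\top .
\]
These matrices have constant size, and they satisfy $\norm{B_j}+\norm{\dot G_j}\le Cr_j$ and $\norm{\dot B_j}\le Cr_j^2$. The $\Gamma_j$ do not depend on $\phi$. By \eqref{eq:frame} and \eqref{eq:Ginv}, $\norm{\Gamma_j^\top G^{-1}\Gamma_j}\le C$. Therefore
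\[
|\tr(G^{-1}\dot B)|\le C\sum r_j^2\le Cn .
\]
Finally, let $\Gamma$ be the matrix with column blocks $\Gamma_j$, so that $\norm\Gamma^2\le Kn$ and $B=\Gamma\diag(B_j)\Gamma^\top$. Then $\norm B_F\le Kn(\sum\norm{B_j}_F^2)^{1/2}\le Cn^{3/2}$. In the same way, $\norm{\dot G}_F\le Cn^{3/2}$. The last term of \eqref{eq:three} is thus at most $\norm{G^{-1}}^2\norm{\dot G}_F\norm B_F\le Cn$ in absolute value.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mid}]
We may assume $\Delta\ne0$. Write $\Delta=s\bar\Delta$ with $s=2\norm\Delta/(\kappa n)$, and let $\Phi_r$ be the flow of the field in Lemma~\ref{lem:field}. It moves each angle by at most $|r|$. Since $\Lambda_J$ is $C$-Lipschitz and $\norm\Delta\le cn$, the flow is defined for $|r|\le s$ on $\{\Lambda_J>3\kappa/2\}$. Moreover, $F\circ\Phi_{\pm s}=F\pm\Delta$ and $\Phi_{\pm s}(W)\subset W_+$.

By Liouville's formula, the function $r\mapsto\log\det D\Phi_r$ has derivative $(\dv\xi)\circ\Phi_r$. Its second derivative is therefore at most $Cn$ in absolute value. It vanishes at $r=0$, so
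\[
\det D\Phi_s\cdot\det D\Phi_{-s}\ge e^{-Cns^2}.
\]
By Cauchy--Schwarz and Lemma~\ref{lem:transport},
\[
e^{-Cns^2}\rho_F(z;W)^2\le\Big(\int_W\sqrt{\det D\Phi_s\,\det D\Phi_{-s}}\;\rho_F(z;d\phi)\Big)^2\le\rho_F(z+\Delta;W_+)\,\rho_F(z-\Delta;W_+).
\]
Since $ns^2=4\norm\Delta^2/(\kappa^2n)$, this is the claim.
\end{proof}

\section{Local Search from a Random Start}\label{sec:local}

Throughout this section we assume
\[
C\log n\le L\le d,\qquad q_0:=\big\lfloor c_0n/(dL^{k-1})\big\rfloor\ge1 .
\]
Call a unit vector $x$ \emph{uncorrelated} if $\max_i\inner{a_i,x}^2\le2L$. By Theorem~\ref{thm:intro}, a unit vector computed from $q_0$ evaluations is uncorrelated with probability at least $1-e^{-L/4}$. This applies to search directions as well as iterates. The next lemma, proved in Appendix~\ref{app:flat}, then controls $f$ along each step.

\begin{lemma}\label{lem:flat}
There is a constant $C_1\ge1$ such that the following holds with probability at least $1-e^{-d}$. Every uncorrelated $x$ has $|f(x)-\mu n|\le C_1\sqrt{nd}$. For every orthonormal pair $x,u$ of uncorrelated vectors, the first three derivatives of $s\mapsto f(x\cos s+u\sin s)$ are bounded in absolute value by $C_1\sqrt{nd}$.
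\end{lemma}

A \emph{gradient step} of size $\eta$ replaces $x$ by the normalization of $x+\eta\grad f(x)$. The power method replaces $x$ by the normalization of $\nabla f(x)=kf(x)x+\grad f(x)$. When $f(x)>0$, this is a gradient step of size $1/(kf(x))$.

We also consider the following standard way of escaping saddle points (cf.\ \cite{CDHS18}). Let $\eta_0=1/(2C_1\sqrt{nd})$. \emph{Gradient ascent with negative curvature steps} and tolerance $\delta\in(0,1]$ repeats the following.
\begin{enumerate}
\item If $\norm{\grad f(x)}>\delta\sqrt{nd}$, take a gradient step of size $\eta_0$.
\item Otherwise run $\lceil L/\sqrt\alpha\rceil$ Lanczos steps on $\Hess f(x)$ from a uniformly random unit tangent vector, where $\alpha=\sqrt\delta/(16C_1)$. Let $u$ be a unit vector of largest Rayleigh quotient in the Krylov space, with its sign chosen so that $\inner{u,\grad f(x)}\ge0$. If the quotient is less than $\frac12\sqrt{\delta nd}$, stop. If not, move to $x\cos s+u\sin s$ with $s=\sqrt\delta/C_1$.
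\end{enumerate}

\begin{theorem}\label{thm:local}
For a starting point independent of $T$, each of the following holds with probability at least $1-e^{-L/5}$.
\begin{enumerate}
\item[(a)] For any given algorithm with at most $q_0$ evaluations and at most $n$ iterates, every iterate is uncorrelated and has $|f(x)-\mu n|\le C_1\sqrt{nd}$.
\item[(b)] If $CL/q_0\le\delta^2\le1$, gradient ascent with negative curvature steps stops within $q_0$ evaluations, at a point satisfying the conclusions of (a) and
\[
\norm{\grad f(x)}\le\delta\sqrt{nd},\qquad \Hess f(x)\preceq\sqrt{\delta nd}\cdot\Id .
\]
\item[(c)] For even $k$, the iterates $x_0,\dots,x_{q_0}$ of the power method satisfy the conclusions of (a), and
\[
\sum_{t<q_0}\norm{x_{t+1}-x_t}^2\le C\sqrt{d/n}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Cut each algorithm off after $q_0$ evaluations. Consider its iterates, and in (b) and (c) also the normalized gradients. In (b), include the unit vectors of largest and smallest Rayleigh quotient from each Lanczos run. These are at most $5n$ vectors. Outside an event of probability $5ne^{-L/4}+e^{-d}$, they are all uncorrelated and the conclusion of Lemma~\ref{lem:flat} holds. This proves (a).

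Consider a gradient step of size $\eta\le\eta_0$, and write $g=\grad f(x)$. Lemma~\ref{lem:flat} gives $\eta\norm g\le1/2$. The step turns $x$ through the angle $s=\arctan(\eta\norm g)$, which lies between $\eta\norm g/2$ and $\eta\norm g$. So it increases $f$ by at least
\begin{equation}\label{eq:gain}
s\norm g-\tfrac12C_1\sqrt{nd}\,s^2\ge\eta\norm g^2/4 .
\end{equation}
The total increase of $f$ is at most $2C_1\sqrt{nd}$.

For (c), $\mu\ge1$ and $n/d$ is large, so $f(x_t)\ge n/2$. The step sizes thus satisfy $\eta_t\le1/n\le\eta_0$. Since $\norm{x_{t+1}-x_t}\le\eta_t\norm{\grad f(x_t)}$, summing \eqref{eq:gain} gives $\sum_t\norm{x_{t+1}-x_t}^2\le8C_1\sqrt{nd}/n$.

For (b), each gradient step gains at least $c\delta^2\sqrt{nd}$ by \eqref{eq:gain}. By Taylor's theorem, each curvature step gains at least
\[
\big(s^2\sqrt\delta/4-C_1s^3/6\big)\sqrt{nd}=\delta^{3/2}\sqrt{nd}/(12C_1^2).
\]
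The number of evaluations is therefore at most $C(\delta^{-2}+L\delta^{-7/4})<q_0$. So the algorithm stops before it is cut off.

It remains to bound the Hessian at the last point. Kuczy\'nski and Wo\'zniakowski \cite[Theorem 4.2]{KW92} prove that $R$ Lanczos steps from a random start find the top eigenvalue of a positive definite matrix of dimension at most $d$ to relative error $\alpha$, except with probability at most $1.648\sqrt d\,e^{-\sqrt\alpha(2R-1)}$. Let $\lambda_\pm$ be the extreme eigenvalues of the Hessian, let $D=\lambda_+-\lambda_-$, and let $\hat\lambda_\pm$ be the extreme Rayleigh quotients found. If $D=0$, there is nothing to prove. Otherwise apply this result to the shifts of $\pm\Hess f(x)$ with spectrum in $[D,2D]$. Except with probability $4\sqrt d\,e^{-L}$ per run, we get $|\hat\lambda_\pm-\lambda_\pm|\le2\alpha D$. Lemma~\ref{lem:flat} gives $|\hat\lambda_\pm|\le C_1\sqrt{nd}$, and hence $D\le4C_1\sqrt{nd}$. At the last point, therefore,
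\[
\lambda_+\le\tfrac12\sqrt{\delta nd}+8\alpha C_1\sqrt{nd}=\sqrt{\delta nd}.
\]
The failure probabilities add up to at most $e^{-L/5}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:intro}]
Take $L=c'(n/d)^{\varepsilon/k}$ for a small constant $c'$. Then $L=d^{\Omega(1)}$, $2L\le d^\varepsilon$ and $q_0\ge CLq$. Apply Theorem~\ref{thm:local} with $\delta=q^{-1/2}$. For part (c), the shortest of the first $q$ steps has length at most $C(d/n)^{1/4}q^{-1/2}$.
\end{proof}

\section{Conclusion}

Finding one component of a random tensor of rank $n$ requires nearly $n$ measurements, even when they are exact and adaptive. As a result, the benign region found by Ge and Ma is out of reach of local search from a random start for $\widetilde\Omega(n/d)$ steps. When the rank is polynomially larger than the dimension, the search has by then stalled to inverse-polynomial accuracy.

Two questions remain. The first is whether the exact power method, run forever, converges to a spurious local maximum. We expect so, but a proof must use more than the number of evaluations. The second is the exact measurement complexity for $k=3,4$ and $n\gg d$, which may be larger than $n$.

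\begin{thebibliography}{BHSW20}\small
\bibitem[AGJ15]{AGJ15} A. Anandkumar, R. Ge, and M. Janzamin. Learning overcomplete latent variable models through tensor methods. In \emph{COLT}, 2015.
\bibitem[BBG+11]{BBG11} R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, and A. Thakurta. Noiseless database privacy. In \emph{ASIACRYPT}, 2011.
\bibitem[BCMV14]{BCMV14} A. Bhaskara, M. Charikar, A. Moitra, and A. Vijayaraghavan. Smoothed analysis of tensor decompositions. In \emph{STOC}, 2014.
\bibitem[BHSW20]{BHSW20} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In \emph{COLT}, 2020.
\bibitem[CDHS18]{CDHS18} Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Accelerated methods for nonconvex optimization. \emph{SIAM J. Optim.}, 28(2), 2018.
\bibitem[DFH+15]{DFH15} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. In \emph{STOC}, 2015.
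\bibitem[DKP20]{DKP20} I. Diakonikolas, D. Kane, and A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. In \emph{NeurIPS}, 2020.
\bibitem[DL22]{DL22} J. Depersin and G. Lecu\'e. Robust sub-Gaussian estimation of a mean vector in nearly linear time. \emph{Ann. Statist.}, 50(1), 2022.
\bibitem[Fed69]{Fed69} H. Federer. \emph{Geometric Measure Theory}. Springer, 1969.
\bibitem[GM17]{GM17} R. Ge and T. Ma. On the optimization landscape of tensor decompositions. arXiv:1706.05598, 2017.
\bibitem[HSS19]{HSS19} S. Hopkins, T. Schramm, and J. Shi. A robust spectral algorithm for overcomplete tensor decomposition. In \emph{COLT}, 2019.
\bibitem[JMX26]{JMX26} A. V. Jha, D. Mazzali, and J. Xu. Tensor decomposition beyond the spectral threshold. arXiv:2612.07768, 2026.
\bibitem[KW92]{KW92} J. Kuczy\'nski and H. Wo\'zniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. \emph{SIAM J. Matrix Anal. Appl.}, 13(4), 1992.
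\bibitem[KW23]{KW23} P. Kacham and D. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.
\bibitem[MSS16]{MSS16} T. Ma, J. Shi, and D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. In \emph{FOCS}, 2016.
\bibitem[O'D14]{OD14} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[Opt27]{Opt27} Optimal observation time and query complexity for spherical tensor PCA. Preprint, arXiv:2612.43030.
\bibitem[SER18]{SER18} M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In \emph{STOC}, 2018.
\bibitem[SV17]{SV17} V. Sharan and G. Valiant. Orthogonalized ALS: A theoretically principled tensor decomposition algorithm for practical use. In \emph{ICML}, 2017.
\bibitem[Ver12]{Ver12} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, Cambridge University Press, 2012.
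\bibitem[Wei23]{Wei23} A. Wein. Average-case complexity of tensor decomposition for low-degree polynomials. In \emph{STOC}, 2023.
\bibitem[WZ23]{WZ23} Y. Wu and K. Zhou. Lower bounds for the convergence of tensor power iteration on random overcomplete models. In \emph{COLT}, 2023. arXiv:2211.03827.
\end{thebibliography}

\appendix

\section{Concentration Inequalities}

\subsection{Proof of Proposition~\ref{prop:regular}}\label{app:regular}

Fix a unit vector $w$ and let $P=\inner{w,\Psi}$, which has mean zero and variance one. By Parseval's identity, $\norm{\Gamma_j^\top w}^2$ is the average of $\inner{w,g_j(s)}^2$ over $s$. Hence $\E\norm{\Gamma_j^\top w}^2=1$ and $\E\norm{\Gamma_j}_F^2=t\le n$. Next,
\[
\inner{w,g_j'(\phi_j)}=\inner{\nabla P(a_j),a_j'},\qquad a_j'=-b_j\sin\phi_j+b_j'\cos\phi_j ,
\]
where $a_j,a_j'$ are independent standard Gaussians. This is a polynomial of degree at most $k$. Its second moment is $\E\norm{\nabla P}^2$, which is at least $1$ by the Gaussian Poincar\'e inequality. By \eqref{eq:hyper}, its absolute value is at least $1/2$ with probability at least $4p$.

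Let $\beta=p/100$, and take an $n^{-2}$-net of the unit sphere of $\R^t$ with at most $(3n^2)^t$ points. We apply Markov's inequality for each $j$, Hoeffding's inequality over $j$, and a union bound over the net. Since $t\log n\le cn$, the following hold with probability at least $1-e^{-cn}$.
\begin{itemize}
\item At most $\beta n$ indices have $\norm{\Gamma_j}>n$.
\item For each $w$ in the net, at most $\beta n$ indices have $\norm{\Gamma_j^\top w}^2>2/\beta$.
\item For each $w$ in the net, at least $(4p-\beta)n$ indices have $|\inner{w,g_j'(\phi_j)}|\ge1/2$.
\end{itemize}
When $\norm{\Gamma_j}\le n$, rounding $w$ to the net changes $\norm{\Gamma_j^\top w}$ and $\inner{w,g_j'}$ by at most $C/n$. So for every unit $w$, at least $3pn$ indices have $|\inner{w,g_j'(\phi_j)}|\ge1/4$. Also, with $K_1=\sqrt{2/\beta}+1$,
\begin{equation}\label{eq:count}
\#\{j:\norm{\Gamma_j^\top w}>K_1\norm w\}\le2\beta n\qquad\text{for all }w\in\R^t .
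\end{equation}

The exceptional indices in \eqref{eq:count} depend on $w$. To find a single balanced set, we use Gaussian rounding and duality, as in robust mean estimation \cite{DL22,DKP20}. Let $M\succeq0$ have trace one, and let $A_M=\{j:\tr(\Gamma_j^\top M\Gamma_j)>48K_1^2\}$. Draw $w\sim\mathcal N(0,M)$. For $j\in A_M$, the variable $Z=\norm{\Gamma_j^\top w}^2$ satisfies $\E Z^2\le3(\E Z)^2$. By Paley--Zygmund, $Z>24K_1^2$ with probability at least $1/12$. Also $\Pr[\norm w^2>24]\le1/24$. So $j$ is counted in \eqref{eq:count} with probability at least $1/24$. It follows that $|A_M|\le48\beta n\le pn/2$.

Let $\Omega=\{\omega\in[0,1]^n:\sum_j\omega_j\ge(1-p/2)n\}$. For every $M$, the indicator $\omega$ of the complement of $A_M$ lies in $\Omega$ and satisfies $\sum_j\omega_j\tr(\Gamma_j^\top M\Gamma_j)\le48K_1^2n$. By the minimax theorem, a single $\omega\in\Omega$ satisfies this for all $M$. That is,
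\[
\sum_j\omega_j\Gamma_j\Gamma_j^\top\preceq48K_1^2n\,\Id .
\]
The set $I=\{j:\omega_j\ge1/2\}$ omits at most $pn$ indices, so it is balanced with $K=96K_1^2$.\qed

\subsection{Proof of Lemma~\ref{lem:flat}}\label{app:flat}

Let $R=2\sqrt L$, and let $h(u)$ be the $k$-th power of $u$ after $u$ is clipped to $[-R,R]$. For unit $x$ put $X_x=\sum_i\big(h(\inner{a_i,x})-\E h\big)$, where $\E h$ is the mean under a standard Gaussian. Cauchy--Schwarz gives $|\E h-\mu|\le Ce^{-L}\le1/n$.

For unit $x,x'$ and $a\sim\nu$, the variable $Z=h(\inner{a,x})-h(\inner{a,x'})$ has mean zero, and
\[
|Z|\le k\min\big\{R,\ |\inner{a,x}|+|\inner{a,x'}|\big\}^{k-1}\,|\inner{a,x-x'}| .
\]
Hence $\E|Z|^r\le C\,r!\,\norm{x-x'}^2\big(CR^{k-1}\norm{x-x'}\big)^{r-2}$ for integers $r\ge2$. By Bernstein's inequality,
\[
\Pr\big[|X_x-X_{x'}|>C(\sqrt{nu}+R^{k-1}u)\norm{x-x'}\big]\le2e^{-u}.
\]
The same bound holds for $X_x$ alone, with $1$ in place of $\norm{x-x'}$.

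For $l\ge0$, take a $2^{-l}$-net of the sphere with at most $(3\cdot2^l)^d$ points. Apply these bounds with $u=Cd(l+1)$ to the points of the net with $l=0$, and for $l\ge1$ to each point of the $l$-th net and its nearest point in the previous net. Summing over $l$ shows that, with probability at least $1-e^{-d}$,
\[
\sup_x|X_x|\le C(\sqrt{nd}+R^{k-1}d)\le C\sqrt{nd}.
\]
The last step uses $dL^{k-1}\le n$. So $|f(x)-\mu n|\le C\sqrt{nd}$ whenever $\max_i|\inner{a_i,x}|\le R$.

If $x,u$ are orthonormal and uncorrelated, every point of their great circle meets this condition. Thus $f(x\cos s+u\sin s)-\mu n$ is a trigonometric polynomial of degree at most $k$ that is bounded by $C\sqrt{nd}$. Its Fourier coefficients, and hence its first three derivatives, are $O(\sqrt{nd})$.\qed

\section{A Matching Algorithm}\label{app:upper}

We prove Theorem~\ref{thm:upper}. As in \cite{BCMV14}, we group the modes of $T$ to obtain a matrix whose factors are linearly independent. We then compute only its top singular vectors.

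Let $h=k-2\ell\in\{1,2\}$, let $r=\lceil(n\log^{\ell+23}n)^{1/\ell}\rceil$, and let $N=r^\ell$. Since $n\le d^\ell/\log^Cd$, we can choose $2\ell$ disjoint blocks of $r$ coordinates, none containing coordinate $1$. Let $u_i\in\R^N$ be $N^{-1/2}$ times the tensor product of the first $\ell$ blocks of $a_i$. Define $v_i$ from the last $\ell$ blocks in the same way, and let $w_i=a_{i1}^h$. The entries of
\[
M=\sum_iw_iu_iv_i^\top=U\diag(w)V^\top
\]
are entries of $T/N$. So multiplying a vector by $M$ or $M^\top$ takes $N$ measurements.

We use the following result \cite[Theorem 5.62]{Ver12}. If the $n\le N$ columns $z_i$ of a matrix $Z$ are independent unit vectors with $\E z_iz_i^\top=\Id/N$, then
\[
\E\norm{Z^\top Z-\Id}\le C\Big(\log n\cdot\E\max_i\sum_{j\ne i}\inner{z_i,z_j}^2\Big)^{1/2}.
\]
Take $z_i=u_i/\norm{u_i}$. Each $\inner{z_i,z_j}$ is a product of $\ell$ inner products of random unit vectors in $\R^r$, so $\E\max_{i\ne j}\inner{z_i,z_j}^2\le C\log^\ell n/N$. Also, with probability $1-o(1)$, all norms $\norm{u_i}$ are $1\pm O(\sqrt{\log n/r})$. By Markov's inequality, with probability $1-o(1)$ both $U$ and $V$ are within $O(\log^{-10}n)$, in spectral norm, of matrices with orthonormal columns.

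Let $i_*$ maximize $|w_i|$. The gap between the two largest of $n$ absolute Gaussians has order $1/\sqrt{\log n}$ in probability. So with probability $1-o(1)$, $|w_{i_*}|$ is at most $3\log n$ and exceeds every other $|w_i|$ by at least $1/\log n$. Then $M$ is within $O(\log^{-9}n)$ of a matrix with singular values $|w_i|$. By Wedin's perturbation theorem, the top singular vectors of $M$ are within $O(\log^{-8}n)$ of $\pm u_{i_*}$ and $\pm v_{i_*}$. The relative singular value gap is $\Omega(\log^{-2}n)$. Hence, with probability $1-o(1)$, $O(\log^3n)$ steps of matrix power iteration from a random start find vectors $\hat u,\hat v$ with the same accuracy.

With $d$ more measurements we compute
\[
y=\sum_ia_{i1}^{h-1}\inner{u_i,\hat u}\inner{v_i,\hat v}\,a_i .
\]
The vectors $U^\top\hat u$ and $V^\top\hat v$ are within $o(1)$ of the $i_*$-th basis vector, up to sign. By Cauchy--Schwarz, $\sum_{i\ne i_*}|\inner{u_i,\hat u}\inner{v_i,\hat v}|=o(1)$. Moreover $|a_{i1}|\le|a_{i_*1}|$ for all $i$, and with probability $1-o(1)$ all norms $\norm{a_i}$ are $(1+o(1))\sqrt d$. So $y/\norm y$ is within $o(1)$ of $\pm a_{i_*}/\norm{a_{i_*}}$. The total number of measurements is $O(N\log^3n)+d$.\qed

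\end{document}
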